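# Exact Maximum Rank Correlation Estimation in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rank estimators are defined as global maximizers of discontinuous U-statistics, but they are usually computed by numerical routines that are not known to reach the maximum. With $n$ observations and $d$ free coefficients, enumeration of the objective function takes on the order of $n^{2d}$ operations. This paper shows that, for i.i.d. data satisfying conventional regularity conditions, the exact global maximum can be found in near-linear time in every fixed dimension. First, we bound the finite differences of the objective function at its maximum for all step sizes down to nearly $n^{-2}$. Second, we show that at each of these step sizes the approximate maximizers occupy only a power of $\log\log n$ grid cells in expectation. Third, we give a schedule of step sizes and tolerances, free of unknown constants, under which a step-halving search followed by a small enumeration returns a global maximizer with probability approaching one. It uses $(\log n)^{1+o(1)}$ function evaluations, and it computes Han's maximum rank correlation estimator in time $n(\log n)^{2+o(1)}$. Finally, we show that polylogarithmically many function values suffice with no other access to the data. The results also cover maximization of the empirical area under the ROC curve and of the concordance index.

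JEL Classification: C14; C61; C63

Keywords: Maximum rank correlation, U-process, step size, global optimization

## 1 Introduction

An extremum estimator is defined by a maximization problem, while the number that a researcher reports is the output of a routine with a step size and a tolerance. The distinction is especially sharp for the maximum rank correlation estimator of Han (1987). Its objective function counts the pairs of observations that a linear index orders correctly, so it is constant on the cells of an arrangement of $\binom n2$ hyperplanes. A local search can stop at a local maximum, and with $d$ free coefficients there can be of order $n^{2d}$ cells to inspect. In this paper we show that step sizes and tolerances can be chosen so that the routine returns the estimator itself, at a cost barely larger than that of $\log n$ evaluations of the objective function. The exponents in this bound do not depend on $d$.

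Our starting point is Hong, Mahajan and Nekipelov (2010), who ask how the tuning parameters of a numerical routine affect the estimator it delivers. For U-statistics they separate a smooth projection from a rough degenerate part, and they find that finite differences remain informative at step sizes almost as small as $n^{-2}$. Their estimator is an approximate root of a numerical gradient. They leave aside whether a routine working at such step sizes can reach the maximizer.

Other work addresses computation directly. Abrevaya (1999) evaluates Han's objective function in $O(n\log n)$ operations, and Wang (2007) maximizes it one coordinate at a time. Shin and Todorov (2021) obtain the global maximum by mixed integer programming. Černý, Rada, Antoch and Hladík (2019) enumerate the arrangement for general rank criteria. For binary outcomes, Zhou and Skiena (2023) give an exact algorithm that takes time $O(n^{2d}\log n)$ in our notation, and they show that the problem is NP-hard when the dimension varies. For the related problem of halfspace classification, Munteanu, Omlor and Phillips (2026) give conditional worst-case lower bounds whose exponent grows with the dimension. We know of no earlier near-linear guarantee for exact rank estimation, even for random data.

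Our results concern i.i.d. samples for which one regressor has a smooth conditional density and the population objective function has a unique nondegenerate maximum. No index model needs to be correct. The routine halves the step size $\varepsilon$ repeatedly and keeps the grid points whose value is within a tolerance of the best one. When the objective function is written as an average, the tolerance is $\varepsilon^2+\sqrt\varepsilon/n$ times a slowly growing factor. Theorem 3 shows that this routine finds a global maximizer after $(\log n)^{1+o(1)}$ evaluations, with probability approaching one.

Standard expansions do not give such a result. They locate the maximizer in a ball of radius about $n^{-2/3}$, which about $n^{4/3}$ hyperplanes still cross. Inside that ball the objective function is mostly noise, and the task is to show that the noise has very few high peaks at every scale. We do this by moving a few pairs of observations with nearly tied indices. The move is hard to detect statistically, yet it turns a given approximate maximum into the global one. Since the global maximum can be in only one place, approximate maxima must be rare.

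Several ingredients have precedents. The search is a form of optimistic optimization (Munos (2011)). Grill, Valko and Munos (2018) analyze such a search for one-dimensional Brownian motion, using the Brownian meander to count approximate maximizers. Molchan (1999) bounds small-maximum probabilities through the distribution of the location of the maximum, and Chatterjee (2019) uses barely detectable perturbations to prove anti-concentration. Beier and Vöcking (2006) isolate the optimum of discrete problems with independent random coefficients. Here the $\binom n2$ terms are generated by only $n$ observations and cannot be perturbed one at a time. The construction in Section 3.2 is designed for this dependence.

We apply the results to Han's estimator, to rank estimators for monotone index and censored duration models, and to the linear score with the largest empirical area under the ROC curve. All proofs are in the appendix.

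## 2 Rank objective functions at small step sizes

### 2.1 Definitions

The observations $Z_i=(V_i,W_i)$, $i=1,\dots,n$, are i.i.d. The scalar $V_i$ is the regressor whose coefficient is normalized to one. The vector $W_i$ contains the outcome and the other regressors $X_i\in\mathbb R^d$. The index is $I_i(\theta)=V_i+X_i'\theta$. The parameter space is a cube, which after an affine change of the regressors we take to be $\Theta=[0,1]^d$.

For a known measurable function $a$ with values in $[0,1]$, put $a_{ij}=a(W_i,W_j)$ and

$$
\begin{aligned}
S(\theta)&=\sum_{i<j}f(Z_i,Z_j,\theta),\\
f(Z_i,Z_j,\theta)&=a_{ij}\mathbf 1\{I_i(\theta)>I_j(\theta)\}+a_{ji}\mathbf 1\{I_j(\theta)>I_i(\theta)\}.
\end{aligned}\tag{2.1}
$$

Han's estimator maximizes $S$ with $a_{ij}=\mathbf 1\{Y_i>Y_j\}$. The population objective function is $Q(\theta)=Ef(Z_1,Z_2,\theta)$. We maintain two assumptions throughout.

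**ASSUMPTION 1.** *For some constant $K$:*

*(i) $E\exp(|X_i|/K)<\infty$.*

*(ii) Given $W_i=w$, the variable $V_i$ has a twice differentiable density $p(v|w)$. The quantities $p$, $|\partial_vp|$, $|\partial_v^2p|$ and $\int|\partial_vp|\,dv$ are at most $K$ for all $v$ and $w$.*

**ASSUMPTION 2.** *The function $Q$ has a unique maximizer $\theta_0$ on $\Theta$. This point is interior, and $\nabla^2Q(\theta_0)$ is negative definite.*

Assumption 1 is a primitive condition for the smoothness used by Sherman (1993) to prove asymptotic normality, and Assumption 2 is the usual identification and curvature condition. The regressors in $X_i$ may be discrete.

The distribution and the dimension are fixed, and all statements are for sufficiently large $n$. We write

$$
L=\log n,\qquad \ell=(\log\log n)^2,\qquad r=n^{-2/3},\qquad \omega(\varepsilon)=n^2\varepsilon^2+n\sqrt\varepsilon .
$$

Positive constants $c$ and $C$ may change from line to line. As multipliers they may depend on the distribution. As exponents of $L$ they depend only on $d$. Note that $L^Ce^{-\ell}\to0$ for every $C$.

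A quantity is *negligible*, written $O(n^{-\infty})$, if it is $O(n^{-A})$ for every $A$, uniformly in the deterministic points and step sizes under discussion. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. This property survives polynomially many intersections.

### 2.2 Smooth and rough components

By Assumption 1(i), $\max_i|X_i|\le L^2$ w.o.p. In the analysis we therefore replace $X_i$ by zero in the index whenever $|X_i|>L^2$. This changes the probabilities and expected cube counts below by negligible amounts. The symbol $Q$ still denotes the original population function.

Let $\tau(z,\theta)=Ef(z,Z_1,\theta)$. The Hoeffding decomposition is $S=M+R$, where

$$
M(\theta)=(n-1)\sum_{i=1}^n\tau(Z_i,\theta)-\binom n2E\tau(Z_1,\theta)
$$

is smooth and $R$ is a degenerate U-process. The first lemma collects what standard methods give.

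**LEMMA 1.** *With overwhelming probability the following statements hold.*

*(i) $M$ has a unique maximizer $\theta^*$, and $|\theta^*-\theta_0|\le L^Cn^{-1/2}$. On $\Theta$ we have $\|\nabla^2M\|\le Cn^2$ and $M(\theta^*)-M(\theta)\ge cn^2|\theta-\theta^*|^2$.*

*(ii) For all $\theta_1,\theta_2\in\Theta$, $|R(\theta_1)-R(\theta_2)|\le L^C(n|\theta_1-\theta_2|^{1/2}+1)$.*

*(iii) For all $t\ge0$, the set $\Theta(t)=\{\theta\in\Theta:S(\theta)\ge\max_\Theta S-t\}$ lies within distance $C\sqrt t/n+L^Cr$ of $\theta^*$.*

*(iv) For all $\theta\in\Theta$ and $\delta>0$, every interval of length $\delta$ contains at most $C(n\delta+L^2)$ of the values $I_i(\theta)$, and at most $L^C(n^2\delta+1)$ pairs satisfy $|I_i(\theta)-I_j(\theta)|\le\delta$.*

The two terms of $\omega(\varepsilon)$ correspond to parts (i) and (ii). They are equal at $\varepsilon=r$. This is the cube-root balance of Kim and Pollard (1990) with $n^2$ in place of $n$. Lemma 1 does not restrict where the high values of $S$ lie within distance $r$ of $\theta^*$.

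## 3 The set of approximate maximizers

Step sizes will be dyadic, $\varepsilon=2^{-j}$. We divide $\Theta$ into closed cubes of side $\varepsilon$ and label each cube by its center $\vartheta$. Let $N(\varepsilon,t)$ be the number of these cubes that meet $\Theta(t)$. Let $\varepsilon_*$ be the smallest dyadic number that is at least $n^{-2}L^\alpha$, where $\alpha$ is a sufficiently large constant depending only on $d$.

### 3.1 Coarsening the index

Fix $\vartheta\in\Theta$ and a width $\Delta$, and divide the real line into bins $[k\Delta,(k+1)\Delta)$, $k\in\mathbb Z$. Let $p_i$ be the density of $I_i(\vartheta)$ given $W_i$. Let $\underline p_i$ be the step function that equals the infimum of $p_i$ on each bin, so that

$$
0\le p_i-\underline p_i\le K\Delta. \tag{3.1}
$$

Draw independent uniform variables $H_i$ on $[0,1]$. Call observation $i$ *free* if $H_i\,p_i(I_i(\vartheta))\le\underline p_i(I_i(\vartheta))$.

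The *coarse record* of observation $i$ consists of $W_i$, its bin, whether it is free, and, if it is not free, the value of $V_i$. Let $\mathcal G=\mathcal G(\vartheta,\Delta)$ be the $\sigma$-field generated by the coarse records. Because $\underline p_i$ is constant on bins, the relative positions $U_i\in[0,1)$ of the free observations within their bins are independent and uniform given $\mathcal G$.

Redrawing these positions gives a sample $\tilde Z$ with the same distribution as $Z$. Quantities computed from it carry a tilde.

**LEMMA 2.** *If $n^{-2}\le\Delta\le n^{-1/2}$, then w.o.p. $\Theta(n\sqrt\Delta)\subset\tilde\Theta(L^Cn\sqrt\Delta)$.*

### 3.2 Turning an approximate maximum into the maximum

To raise $S$ near $\vartheta$, we select at most one pair of free observations in each bin and redraw its two positions from the density

$$
1+(a_{ij}-a_{ji})\sin2\pi(u_i-u_j),\qquad (u_i,u_j)\in[0,1)^2 . \tag{3.2}
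$$

This density favors the ordering with the larger weight. Both of its marginals are uniform, so the expected contribution of every other pair is unchanged at every $\theta$. The mean effect on $S$ is therefore a peak of width $\Delta$, with height proportional to the number of selected pairs. About $n^2\Delta$ pairs share a bin, and almost the square root of that number can be selected before the change becomes detectable.

**LEMMA 3.** *There is a constant $K_1\ge1$ with the following property. Let $\ell\le q\le L^2$, $\varepsilon_*\le\varepsilon\le r/q^5$ and $\Delta=K_1\varepsilon$. For a cube $\vartheta$ of side $\varepsilon$, define*

$$
\begin{aligned}
E_\vartheta&=\{\text{the cube meets }\Theta(n\sqrt\varepsilon/q^3)\},\\
F_\vartheta&=\{\text{every maximizer of }S\text{ is within distance }\Delta\text{ of }\vartheta\}.
\end{aligned}
$$

*On an extension of the probability space there is an event $B_\vartheta$ such that $P(B_\vartheta\mid\mathcal G(\vartheta,\Delta))\le Ce^{-q}$ w.o.p., and*

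$$
P(E_\vartheta\setminus B_\vartheta)\le C\,P(F_\vartheta)+O(n^{-\infty}).
$$

Only a bounded number of the events $F_\vartheta$ can occur together. Taking $q=L^2$ and summing over cubes leads to a preliminary count.

**LEMMA 4.** *For $\varepsilon_*\le\varepsilon\le1$ and $\lambda\ge1$, $EN(\varepsilon,\lambda\omega(\varepsilon))\le\lambda^{2d}L^C$.*

### 3.3 Removing the logarithms

The factor $L^C$ comes from union bounds over polynomially many cubes, and its exponent grows with $d$. Lemmas 2 and 4 show that the coarse records already rule out all but a polylogarithmic number of cubes. A union bound over those that remain is much cheaper.

**LEMMA 5.** *Fix $\nu>0$, and let $\varepsilon_*\le\varepsilon\le\Delta\le\min(L^\nu\varepsilon,n^{-1/2})$. For each cube $\vartheta$ of side $\varepsilon$, let $B_\vartheta$ be an event, possibly involving additional randomization, such that $P(B_\vartheta\mid\mathcal G(\vartheta,\Delta))\le\zeta$ w.o.p. Then*

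$$
\sum_\vartheta P\big(B_\vartheta\text{ occurs and the cube }\vartheta\text{ meets }\Theta(n\sqrt\Delta)\big)\le L^C\zeta+O(n^{-\infty}),
$$

*where the exponent depends only on $d$ and $\nu$.*

This gives two results. The first bounds finite differences taken at the maximum, a point that depends on the data in a complicated way.

**THEOREM 1.** *Let $\ell\le q\le L^2$. Outside an event of probability at most $L^Ce^{-q}+O(n^{-\infty})$:*

*(i) Every maximizer $\hat\theta$ and every $\theta\in\Theta$ satisfy $S(\hat\theta)-S(\theta)\le Cq^2\,\omega(|\theta-\hat\theta|\vee\varepsilon_*)$.*

*(ii) For all $t\ge0$, $\Theta(t)$ lies within distance $C(\sqrt t/n+q^{4/3}r)$ of $\theta^*$.*

The second shows that very few cubes come within this margin of the maximum.

**THEOREM 2.** *For $\varepsilon_*\le\varepsilon\le1$ and $\lambda\ge1$,*

$$
EN(\varepsilon,\lambda\omega(\varepsilon))\le(\lambda^2\ell^{13})^d .
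$$

At the smallest step sizes, Lemma 1 alone would leave about $n^{4d/3}$ candidate cubes. Theorem 2 leaves a power of $\log\log n$.

## 4 Exact numerical optimization

### 4.1 The choice of step size and tolerance

The routine has one tuning parameter, $q\in[\ell,L^2]$. Put $\varepsilon_j=2^{-j}$, and let $J$ be the first index with $\varepsilon_J\le n^{-2+1/(2d+2)}$. Initially the only retained cube is $\Theta$.

1. **Search.** For $j=1,\dots,J$, split every retained cube into $2^d$ cubes of side $\varepsilon_j$ and evaluate $S$ at their centers. Retain the new cubes whose value is within $q^3\omega(\varepsilon_j)$ of the largest of these values.

2. **Enumeration.** For each cube $\vartheta$ retained at level $J$, sort the values $I_i(\vartheta)$ and list the pairs with $|I_i(\vartheta)-I_j(\vartheta)|\le\varepsilon_J\max_k\|X_k\|_1$. Only these pairs can change order within the cube. Maximize $S$ over the cube by enumerating the cells cut out by their hyperplanes. Return the best point found.

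The routine needs no starting value and no knowledge of $K$ or of the Hessian. We measure time in arithmetic operations and comparisons, and we count one evaluation of $a$ as one operation.

**THEOREM 3.** *Under Assumptions 1 and 2 there is an event $\Omega_n$, with $P(\Omega_n^c)\le e^{-q/2}+O(n^{-\infty})$, on which the routine returns an exact global maximizer of $S$ over $\Theta$. The number $\mathsf N$ of evaluations of $S$ in the search satisfies*

$$
E[\mathsf N\,\mathbf 1_{\Omega_n}]\le q^{20d}\log n ,
$$

*and on $\Omega_n$ all other work takes time $O(\mathsf N\,n\log n)$.*

*In particular, let $q=(\log\log n)^2$. With probability approaching one, the routine returns a global maximizer after at most $(\log n)^{1+o(1)}$ evaluations. If an evaluation takes time $O(n\log n)$, the total time is at most $n(\log n)^{2+o(1)}$.*

The choice $q=L^2$ makes the error probability smaller than every power of $n$, and the number of evaluations is still polylogarithmic.

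### 4.2 Routines that use only function values

The enumeration step looks at individual observations, which a general-purpose optimizer cannot do. It can be replaced by further function evaluations, because the maximizing cell is unlikely to be thin.

**THEOREM 4.** *Under Assumptions 1 and 2 there is a constant $\beta$, depending only on $d$, for which the following holds. Run the search down to step size $\varepsilon_*$. Then evaluate $S$ at all points of the lattice $n^{-2}L^{-\beta}\mathbb Z^d$ that lie in retained cubes, and return the best one. With probability approaching one, this point is an exact global maximizer and the total number of evaluations is at most $L^C$.*

## 5 Applications

### 5.1 Maximum rank correlation

For $a_{ij}=\mathbf 1\{Y_i>Y_j\}$ an evaluation takes time $O(n\log n)$ (Abrevaya (1999)). Theorem 3 therefore computes Han's estimator in time $n(\log n)^{2+o(1)}$. This improves on enumeration already for $d=1$, and the same exponents apply for every fixed $d$.

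Assumption 1(ii) holds whenever $-\partial_v^2\log p(v|w)$ lies between two positive constants. In that case $p$ has Gaussian decay around its mode and $\partial_v\log p$ grows at most linearly. With nondegenerate jointly normal regressors, this covers the probit and logit models. It also covers any strictly increasing transformation of a linear model with normal errors.

First-order asymptotic normality requires only an approximate maximizer, so Theorem 3 does not change the limit distribution. It removes the optimization error altogether on $\Omega_n$. A finite-sample or higher-order probability bound that holds for every choice of exact maximizer carries over to the computed estimate, with additional error at most $P(\Omega_n^c)$.

### 5.2 Other pairwise objective functions

When $Y_i$ is binary, Han's objective function is proportional to the empirical area under the ROC curve. The routine then finds the linear score in $\Theta$ that maximizes this area, the estimator studied by Pepe, Cai and Longton (2006).

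Suppose instead that $Y_i$ is a right-censored duration and $D_i$ indicates an uncensored observation. The weights $a_{ij}=D_j\mathbf 1\{Y_i>Y_j\}$ give the concordance criterion used in partial rank estimation (Khan and Tamer (2007)). The weights $a_{ij}=u(Y_i)$, with $u$ increasing and taking values in $[0,1]$, give the estimator of Cavanagh and Sherman (1998).

In each case $S$ can be evaluated in time $O(n\log n)$ by sorting the index and keeping partial sums in a binary tree. The time bound of Theorem 3 therefore applies whenever Assumptions 1 and 2 hold.

## 6 Conclusion

In this paper we show that a numerical routine can compute rank estimators exactly at almost the cost of reading the data. The roughness of the objective function creates local maxima, but it also separates the highest peak from nearly all of its competitors at every scale. A tolerance that follows the modulus $\varepsilon^2+\sqrt\varepsilon/n$ exploits this separation.

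The guarantees are asymptotic and probabilistic, and the routine does not certify optimality in a given sample. The powers of $\log\log n$ and the constants grow with the dimension. We have not tried to make them small, and calibration of the tolerance in moderate samples remains open.

## A Proofs

We write $X_{ij}=X_i-X_j$ and $s_{ij}=a_{ij}-a_{ji}$. After truncation, $|X_{ij}|\le2L^2$. The exponents of $L$ in Sections A.2–A.7 do not depend on $\alpha$. We choose $\alpha$ so large that $n\sqrt{\varepsilon_*}\ge L^{\alpha/2}$ dominates the finitely many powers of $L$ with which it is compared there.

### A.1 Exponential inequalities

Let $\xi_1,\dots,\xi_n$ be independent. For $i<j$, let $h_{ij}=h_{ji}$ be a bounded function of $(\xi_i,\xi_j)$ whose conditional mean given either variable is zero. Put

$$
\sigma^2=\sum_{i<j}Eh_{ij}^2+\max_i\sup_x\sum_{j\ne i}E[h_{ij}^2\mid\xi_i=x]+\max_{i<j}\|h_{ij}\|_\infty^2 .
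$$

For a universal constant $C$ and all $q\ge1$,

$$
P\Big(\Big|\sum_{i<j}h_{ij}\Big|>Cq^2\sigma\Big)\le Ce^{-q}. \tag{A.1}
$$

This follows from Theorem 3.3 of Giné, Latała and Zinn (2000), whose four parameters are each at most a constant times $\sigma$, and from the decoupling inequality of de la Peña and Montgomery-Smith (1995).

Now let the $\xi_i$ be i.i.d., and let $h$ be a symmetric kernel with $|h|\le C$ and $\sup_xE|h(x,\xi_1)|\le v$. Denote by $\mathbb U(h)$ the degenerate part of $\sum_{i<j}h(\xi_i,\xi_j)$. Taking $q=L^2$ in (A.1) gives, w.o.p.,

$$
|\mathbb U(h)|\le CL^4\big(n\|h\|_2+\sqrt{nv}+1\big)\le CL^4(n\sqrt v+1). \tag{A.2}
$$

Hoeffding's inequality for the linear part then gives, w.o.p.,

$$
\Big|\sum_{i<j}\big(h(\xi_i,\xi_j)-Eh\big)\Big|\le CL^4\big(n^{3/2}v+n\sqrt v+1\big). \tag{A.3}
$$

We also use the inequality of McDiarmid (1989). If a function of $m$ independent blocks changes by at most $b$ when one block is changed, then it deviates from its mean by more than $x$ with probability at most $2\exp(-2x^2/(mb^2))$.

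### A.2 Proof of Lemma 1

Let $F(\cdot|w)$ be the distribution function of $p(\cdot|w)$. Then

$$
\tau(Z_1,\theta)=E\big[a_{21}+s_{12}F(V_1+X_{12}'\theta\mid W_2)\,\big|\,Z_1\big].
$$

Hence the $\theta$-derivatives of $\tau$ up to order three are bounded by $L^7$, and

$$
|\partial_v\nabla_\theta\tau|\le L^3. \tag{A.4}
$$

Truncation changes the population function and its first two derivatives by negligible amounts. By Hoeffding's inequality on a grid of mesh $n^{-2}$, w.o.p. the function $M/\binom n2-Q$ and its first two derivatives are uniformly bounded by $L^Cn^{-1/2}$. The function $Q$ is strongly concave on a fixed ball around $\theta_0$, and outside that ball it is bounded away from $Q(\theta_0)$. Part (i) follows.

For (iv), take $\theta$ in the same grid and $\delta$ dyadic. Given $Z_i$, each $j\ne i$ independently satisfies $|I_i(\theta)-I_j(\theta)|\le\delta$ with probability at most $2K\delta$. Bernstein's inequality gives the first claim for $1/n\le\delta\le1$, and (A.3) gives the second for $L^3n^{-2}\le\delta\le1$. Moving $\theta$ to the nearest grid point changes index differences by at most $L^3n^{-2}$. Both claims therefore extend to all $\theta$ and $\delta$.

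For (ii), apply (A.2) to $h=f(\cdot,\cdot,\theta_1)-f(\cdot,\cdot,\theta_2)$ at all pairs of grid points, with $v=L^3|\theta_1-\theta_2|$. Between a point and the nearest grid point, $S$ changes by at most $L^C$ by (iv). So does $M$, because $|\nabla M|\le L^Cn^2$.

Finally, let $\theta\in\Theta(t)$ and $y=|\theta-\theta^*|$. Since $S(\theta)\ge S(\theta^*)-t$,

$$
cn^2y^2\le t+|R(\theta)-R(\theta^*)| . \tag{A.5}
$$

Together with (ii), this gives (iii). □

### A.3 Proof of Lemma 2

The pairs $(Z_i,\tilde Z_i)$ are i.i.d., with $\tilde W_i=W_i$ and $|\tilde V_i-V_i|\le\Delta$. For fixed $\theta$, consider the kernel

$$
h=f(Z_i,Z_j,\theta)-f(\tilde Z_i,\tilde Z_j,\theta).
$$

It vanishes unless $|I_i(\theta)-I_j(\theta)|\le2\Delta$, so we may take $v=4K\Delta$. Its degenerate part is $R(\theta)-\tilde R(\theta)$. Apply (A.2) on a grid of mesh $n^{-2}$, and Lemma 1(ii) to both samples. This gives $\sup_\Theta|R-\tilde R|\le L^Cn\sqrt\Delta$ w.o.p.

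The vectors $\nabla\tau(Z_i,\theta)-\nabla\tau(\tilde Z_i,\theta)$ are independent and centered, and by (A.4) they are bounded by $L^3\Delta$. Hoeffding's inequality on a grid of mesh $n^{-3}$ gives $\sup_\Theta|\nabla(M-\tilde M)|\le L^Cn^{3/2}\Delta$ w.o.p.

On the ball of radius $n^{-1/4}$ around $\theta_0$, the oscillation of $S-\tilde S$ is therefore at most

$$
L^C\big(n\sqrt\Delta+n^{5/4}\Delta\big)\le2L^Cn\sqrt\Delta .
$$

By Lemma 1, this ball contains both $\Theta(n\sqrt\Delta)$ and the maximizers of $\tilde S$. The inclusion follows. □

### A.4 Proof of Lemma 3

If $|\vartheta-\theta_0|>n^{-1/4}$, then $P(E_\vartheta)$ is negligible by Lemma 1 and we take $B_\vartheta$ empty. Assume from now on that $|\vartheta-\theta_0|\le n^{-1/4}$.

*Step 1: eligible pairs.* Let $p_{12}$ be the density of $V_2-V_1$ given $(W_1,W_2)$, and let $\dot p_{12}$ be its derivative. Differentiating under the expectation gives

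$$
\nabla^2Q(\theta_0)=E\big[s_{12}X_{12}X_{12}'\,\dot p_{12}(X_{12}'\theta_0)\big].
$$

A nonnegative differentiable function has zero derivative wherever it vanishes. Hence any null vector of

$$
\Gamma=E\big[s_{12}^2X_{12}X_{12}'\,p_{12}(X_{12}'\theta_0)\big]
$$

is a null vector of $\nabla^2Q(\theta_0)$. In these two formulas the regressors are untruncated. By Assumption 2, $\Gamma$ is positive definite. It remains so when the expectation is restricted to $|X_1|,|X_2|\le K_2$, for a large constant $K_2$.

Call $\{i,j\}$ *eligible* if both observations are free, they lie in the same bin, and $|X_i|,|X_j|\le K_2$. Let $\mathcal E$ be the set of eligible pairs. Given $(W_1,W_2)$, the probability that observations 1 and 2 are free and share a bin is $\Delta\int\underline p_1\underline p_2$. When $|X_1|,|X_2|\le K_2$, (3.1) gives

$$
\int\underline p_1\underline p_2\ge p_{12}(X_{12}'\vartheta)-2K\Delta\ge p_{12}(X_{12}'\theta_0)-Cn^{-1/4}.
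$$

Applying (A.3) with $v=C\Delta$, entry by entry, we obtain w.o.p.

$$
|\mathcal E|\le Cn^2\Delta,\qquad \sum_{\{i,j\}\in\mathcal E}s_{ij}^2X_{ij}X_{ij}'\succeq cn^2\Delta\,\mathrm{Id}. \tag{A.6}
$$

Put $k=C(n\Delta+L^2)$. By Lemma 1(iv), applied to intervals of length $3\Delta$, the following also holds w.o.p.: for every $\theta$ and every placement of the free observations within their bins, no interval of length $\Delta$ contains more than $k$ index values.

This property and (A.6) are determined by $\mathcal G$. We include their failure in $B_\vartheta$. From now on we condition on a value of $\mathcal G$ for which they hold.

*Step 2: the perturbed sample.* Define

$$
\kappa=\frac1{q^2n\sqrt\Delta},\qquad m=\kappa n^2\Delta=\frac{n\sqrt\Delta}{q^2},\qquad \psi_{ij}=s_{ij}\sin2\pi(U_i-U_j).
$$

Independently across bins, and independently of the positions, select at most one eligible pair in each bin, giving each pair probability $\kappa$. This is possible because

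$$
\kappa k^2\le Cq^{-2}\big(n\Delta^{3/2}+L^4/(n\sqrt\Delta)\big)\le1 .
$$

Let $\mathcal M$ be the set of selected pairs. These pairs are disjoint. Replace the positions of each one by an independent draw from (3.2). Call the new sample $Z^+$, and mark quantities computed from it in the same way.

Given $\mathcal G$, the density of the new positions relative to independent uniform positions is

$$
\prod_{\text{bins}}\Big(1+\kappa\sum_{\{i,j\}\in\mathcal E\text{ in the bin}}\psi_{ij}\Big)\le e^{\kappa T},\qquad T=\sum_{\{i,j\}\in\mathcal E}\psi_{ij}. \tag{A.7}
$$

By (A.6) and Bernstein's inequality across bins, except with conditional probability $Ce^{-cm}$,

$$
|\mathcal M|\le Cm,\qquad \sum_{\{i,j\}\in\mathcal M}s_{ij}^2X_{ij}X_{ij}'\succeq cm\,\mathrm{Id}. \tag{A.8}
$$

*Step 3: the mean effect.* Condition also on a set $\mathcal M$ satisfying (A.8) and on the positions of the unselected observations. The remaining randomness consists of $|\mathcal M|$ independent blocks, each holding the old and new positions of one selected pair.

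The marginals of (3.2) are uniform. Hence the two positions of any pair outside $\mathcal M$ have the same conditional joint distribution in $Z$ and in $Z^+$. For a pair in $\mathcal M$, almost surely,

$$
f(Z_i,Z_j,\theta)=a_{ji}+s_{ij}\mathbf 1\{U_i-U_j+X_{ij}'(\theta-\vartheta)/\Delta>0\}.
$$

The conditional mean of $S^+(\theta)-S(\theta)$ is therefore

$$
\begin{aligned}
b(\theta)&=\sum_{\{i,j\}\in\mathcal M}s_{ij}^2\,\phi\big(X_{ij}'(\theta-\vartheta)/\Delta\big),\\
\phi(x)&=\int_{-1}^1(1-|y|)\sin(2\pi y)\,\mathbf 1\{y+x>0\}\,dy .
\end{aligned}
$$

Because $(1-|y|)\sin2\pi y$ is odd,

$$
\phi(0)-\phi(x)=\int_0^{|x|\wedge1}(1-y)\sin(2\pi y)\,dy .
$$

This function behaves like $\pi x^2$ near zero, increases until $|x|=1/2$, and then decreases to $1/(2\pi)$. It thus lies between two positive multiples of $x^2\wedge1$. Moreover, for any vector $u$ and any eligible pair,

$$
(X_{ij}'u)^2\wedge1\ge\frac{(X_{ij}'u)^2}{\max(1,4K_2^2|u|^2)} .
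$$

By (A.8), there are constants $c_1,C_1$ that do not depend on $K_1$ such that

$$
c_1m\Big(\frac{|\theta-\vartheta|^2}{\Delta^2}\wedge1\Big)\le b(\vartheta)-b(\theta)\le C_1m\frac{|\theta-\vartheta|^2}{\Delta^2}. \tag{A.9}
$$

Choose $K_1$ so that the upper bound is at most $c_1m/4$ throughout the cube $\vartheta$.

*Step 4: the exceptional event.* Let $\mathcal B$ be the part of $\Theta$ within distance $L^{C_2}r$ of $\vartheta$, where $C_2$ exceeds the exponent in Lemma 1(iii) by one. Take a net of $\mathcal B$ with mesh $\Delta L^{-C_3}$. Here $C_3$ is so large that the bound in Lemma 1(ii) is $o(m)$ at that distance. With $x=r/\Delta\ge q^4$, the net has at most $(L^Cx)^d$ points.

Changing one block changes $S^+(\theta)-S(\theta)$ and $T^+-T$ by at most $Ck$. The conditional mean of $T^+-T$ is $\sum_{\mathcal M}s_{ij}^2/2\le Cm$. By McDiarmid's inequality, the bounds

$$
|S^+-S-b|\le c_1m/10\ \text{ on the net},\qquad T^+-T\le Cm \tag{A.10}
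$$

fail with conditional probability at most $(L^Cx)^d\exp(-cm/k^2)$. We have

$$
m/k^2\ge c\min\big(x^{3/2}/q^2,\ m/L^4\big)\ge c\min(x,L^3).
$$

Since $q^4\le x\le n^2$ and $\ell\le q\le L^2$, the failure probability is at most $e^{-q}$.

Given $\mathcal G$ alone, $T$ is a degenerate sum with $\sigma^2\le|\mathcal E|+k+1\le Cn^2\Delta$. By (A.1), $\kappa T\le C$ except with conditional probability $Ce^{-q}$.

Add to $B_\vartheta$ the failure of this last bound, of (A.8), and of (A.10). Then $P(B_\vartheta\mid\mathcal G)\le Ce^{-q}$ w.o.p. Since $\kappa m\le1$, we have $\kappa T^+\le C$ outside $B_\vartheta$. By (A.7), every measurable set $A$ of samples satisfies

$$
P(\{Z^+\in A\}\setminus B_\vartheta)\le C\,P(Z\in A). \tag{A.11}
$$

*Step 5: the new maximum.* Consider the event $E_\vartheta\setminus B_\vartheta$. By (A.11), after removing a negligible event we may assume that both samples satisfy the conclusions of Lemma 1.

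At most $Cm$ observations have moved, each by at most $\Delta$. By (A.4),

$$
\sup_\Theta|\nabla(M^+-M)|\le L^4nm\Delta . \tag{A.12}
$$

Adding the quadratic bounds of Lemma 1(i) for $M$ and $M^+$ shows that their maximizers differ by at most $CL^4m\Delta/n\le r$. On $E_\vartheta$, Lemma 1(iii) places $\vartheta$ within $CL^{C_2-1}r$ of $\theta^*$. Applying Lemma 1(iii) to $Z^+$, we conclude that every maximizer of $S^+$ lies in $\mathcal B$.

Between a point of $\mathcal B$ and the nearest net point, $R$ and $R^+$ change by $o(m)$. So does $b$, whose Lipschitz constant is at most $Cm/\Delta$. So does $M^+-M$, by (A.12) and $n\Delta^2\le n^{-1/3}$. Hence $|S^+-S-b|\le c_1m/8$ throughout $\mathcal B$.

On $E_\vartheta$ the cube contains a point $\theta_1$ with

$$
S(\theta_1)\ge\max S-n\sqrt\varepsilon/q^3\ge\max S-c_1m/4 .
$$

For every $\theta\in\mathcal B$ with $|\theta-\vartheta|\ge\Delta$, (A.9) gives

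$$
S^+(\theta_1)-S^+(\theta)\ge-\tfrac14c_1m+\tfrac34c_1m-\tfrac14c_1m>0 .
$$

Thus the sample $Z^+$ has the property that defines $F_\vartheta$. A final application of (A.11) proves the lemma. □

### A.5 Proof of Lemma 4

The number of events $F_\vartheta$ that occur together is bounded by a constant, because their centers all lie within $K_1$ step sizes of a single maximizer. For $q=L^2$ the events $B_\vartheta$ are negligible, and there are at most $n^{2d}$ cubes. Summing the inequality of Lemma 3 gives

$$
EN(\delta,n\sqrt\delta/q^3)\le C\qquad\text{for dyadic }\delta\in[\varepsilon_*,r/q^5]. \tag{A.13}
$$

We record the consequences of (A.13) for a general $q$, since we use them again below. Given $\varepsilon$ and $\lambda$, put $t=\lambda\omega(\varepsilon)$. Let $\delta$ be the smallest power of two that is at least $4\lambda^2q^6\varepsilon$.

If $\delta\le r/q^5$, then $\varepsilon\le r$ and $t\le2\lambda n\sqrt\varepsilon\le n\sqrt\delta/q^3$. Each cube of side $\delta$ contains $(\delta/\varepsilon)^d$ cubes of side $\varepsilon$, so

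$$
EN(\varepsilon,t)\le C(\lambda^2q^6)^d. \tag{A.14}
$$

If $\delta>r/q^5$, then $r\le8\lambda^2q^{11}\varepsilon$, and

$$
\sqrt t/n\le\sqrt\lambda\,(\varepsilon+\varepsilon^{1/4}r^{3/4})\le C\lambda^2q^{11}\varepsilon .
$$

Hence, whenever $\Theta(t)$ has diameter at most $C(\sqrt t/n+\rho r)$ with $\rho\ge1$,

$$
N(\varepsilon,t)\le C(\rho\lambda^2q^{11})^d. \tag{A.15}
$$

By Lemma 1(iii), this holds w.o.p. with $\rho=L^C$. On the remaining event, $N\le n^{2d}$. With $q=L^2$, (A.14) and (A.15) prove the lemma. □

### A.6 Proof of Lemma 5

For each $\vartheta$, draw $\tilde Z$ so that, given $\mathcal G(\vartheta,\Delta)$, it is independent of $Z$ and of any additional randomization. Let $\tilde E_\vartheta$ be the event that the cube meets $\tilde\Theta(L^Cn\sqrt\Delta)$, with the exponent of Lemma 2. By that lemma, the term for $\vartheta$ is, up to a negligible amount, at most

$$
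P(\tilde E_\vartheta\cap B_\vartheta)=E\big[P(\tilde E_\vartheta\mid\mathcal G)\,P(B_\vartheta\mid\mathcal G)\big]\le\zeta P(\tilde E_\vartheta)+O(n^{-\infty}).
$$

Each $\tilde Z$ has the distribution of $Z$, so $\sum_\vartheta P(\tilde E_\vartheta)=EN(\varepsilon,L^Cn\sqrt\Delta)$. Because $\Delta\le L^\nu\varepsilon$, Lemma 4 bounds this by a power of $L$. □

### A.7 Proof of Theorem 1

Fix a dyadic $\varepsilon\in[\varepsilon_*,2n^{-3/5}]$ and a cube $\vartheta$ of side $\varepsilon$. Coarsen at width $\Delta=L^\nu\varepsilon$, where $\nu\ge3$ is chosen below. Take a net of the part of $\Theta$ within $(1+\sqrt d)\varepsilon$ of $\vartheta$. Choose its mesh so that the bound in Lemma 1(ii) is at most $n\sqrt\varepsilon$ at that distance. A net with $L^C$ points suffices.

For a net point $\theta$, let $g=f(\cdot,\cdot,\theta)-f(\cdot,\cdot,\vartheta)$. Then

$$
|g(Z_1,Z_2)|\le\mathbf 1\{|I_1(\vartheta)-I_2(\vartheta)|\le C\varepsilon|X_{12}|\}.
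$$

Therefore $E|g|\le C\varepsilon$ and $\sup_zE|g(z,Z_2)|\le L^3\varepsilon$.

Regard each observation as carrying its coarse record. Let $\mathsf E_1$ and $\mathsf E_2$ average a kernel over its first and second argument, respectively, given the coarse record of that argument. Write

$$
g=\bar g+g^\circ,\qquad \bar g=(1-\mathsf E_1)(1-\mathsf E_2)g,\qquad g^\circ=\mathsf E_1g+\mathsf E_2g-\mathsf E_1\mathsf E_2g .
$$

The kernel $\bar g$ is degenerate, both given $\mathcal G$ and unconditionally. Hence

$$
R(\theta)-R(\vartheta)=\sum_{i<j}\bar g(Z_i,Z_j)+\mathbb U(g^\circ). \tag{A.16}
$$

*The second term.* If the first observation is free, then $|\mathsf E_1g|\le L^3\varepsilon/\Delta$. By (3.1), the probability that it is not free and $g\ne0$ is at most $L^3\varepsilon\Delta$. Consequently

$$
\|g^\circ\|_2^2\le9\|\mathsf E_1g\|_2^2\le CL^3\varepsilon\,(L^{-\nu}+\Delta).
$$

Also $|g^\circ|\le3$, and we may take $v=3L^3\varepsilon$ for this kernel. For a large fixed $\nu$, the first bound in (A.2) gives $|\mathbb U(g^\circ)|\le n\sqrt\varepsilon$ w.o.p.

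*The first term.* We apply (A.1) given $\mathcal G$. The conditional variance is at most $\sum_{i<j}E[g^2(Z_i,Z_j)\mid\mathcal G]$. This is a U-statistic of the coarse records with mean at most $Cn^2\varepsilon$. By (A.3), it is at most $Cn^2\varepsilon$ w.o.p.

The kernel $\bar g(Z_i,Z_j)$ vanishes for all positions unless the two bins are within $\Delta$ of each other. By Lemma 1(iv), the remaining terms of $\sigma^2$ are w.o.p. at most $C(n\Delta+L^2)\le n^2\varepsilon$.

Let $B_\vartheta$ be the event that the first term of (A.16) exceeds $Cq^2n\sqrt\varepsilon$ in absolute value at some net point. We have shown that $P(B_\vartheta\mid\mathcal G)\le L^Ce^{-q}$ w.o.p.

*Combining the step sizes.* Apply Lemma 5 and sum over the $O(L)$ values of $\varepsilon$. Outside an event of the stated probability, $B_\vartheta$ occurs for no cube that contains a maximizer. Then every maximizer $\hat\theta$ and every $\theta$, with $x=|\theta-\hat\theta|$, satisfy

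$$
|R(\theta)-R(\hat\theta)|\le Cq^2n\sqrt{x\vee\varepsilon_*}+n^{-1/20}n^2x^2. \tag{A.17}
$$

For $x\le n^{-3/5}$, this follows by using the smallest dyadic $\varepsilon\ge x\vee\varepsilon_*$. For larger $x$, it follows from Lemma 1(ii).

Insert (A.17) into (A.5) with $\theta=\hat\theta$ and $t=0$. This gives $|\hat\theta-\theta^*|\le Cq^{4/3}r$. For general $\theta\in\Theta(t)$, bound $|R(\theta)-R(\theta^*)|$ in (A.5) by two applications of (A.17), using $|\theta-\hat\theta|\le y+Cq^{4/3}r$. This proves (ii).

Since $\nabla M(\theta^*)=0$ and $\|\nabla^2M\|\le Cn^2$,

$$
M(\hat\theta)-M(\theta)\le Cn^2(q^{4/3}rx+x^2).
$$

Considering $x\ge r$ and $x<r$ separately shows that $n^2rx\le\omega(x)$. Adding (A.17) proves (i). □

### A.8 Proof of Theorem 2

Apply Lemma 3 with $q=\ell$. By Lemma 5 with $\nu=1$,

$$
\sum_\vartheta P(E_\vartheta\cap B_\vartheta)\le L^Ce^{-\ell}+O(n^{-\infty})\to0 .
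$$

Hence (A.13) holds with $q=\ell$. In the first case of Section A.5, (A.14) gives the result.

In the second case, Theorem 1(ii) gives (A.15) with $\rho=\ell^{4/3}$, except on an event of probability at most $L^Ce^{-\ell}$. On that event we use (A.15) with $\rho=L^C$, which fails only with negligible probability. The exceptional event therefore contributes $o(\lambda^{2d})$ to the expectation. Thus

$$
EN(\varepsilon,\lambda\omega(\varepsilon))\le C(\lambda^2\ell^{37/3})^d\le(\lambda^2\ell^{13})^d . \qquad\square
$$

### A.9 Proof of Theorem 3

Let $\Omega_n$ be the event that no regressor is truncated and that the conclusions of Lemma 1 and Theorem 1 hold. Since $q\ge\ell$, its complement has the stated probability. We work on $\Omega_n$.

We show by induction that every cube containing a maximizer is retained. If a cube at level $j$ contains a maximizer, so does its parent, and hence its center $\vartheta$ is evaluated. By Theorem 1(i),

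$$
S(\vartheta)\ge\max S-Cq^2\omega(\varepsilon_j)\ge\max S-q^3\omega(\varepsilon_j),
$$

so the cube is retained. The same inequality shows that every center retained at level $j$ lies in $\Theta(2q^3\omega(\varepsilon_j))$. By Theorem 2, and because $J\le3L$ and $\ell\le q$,

$$
E[\mathsf N\,\mathbf 1_{\Omega_n}]\le2^dJ(4q^6\ell^{13})^d\le q^{20d}L .
$$

It remains to check the enumeration. By Lemma 1(iv), the number of pairs listed for a retained cube is $h\le L^Cn^{1/(2d+2)}$. They are found by sorting in time $O(n\log n+h)$. An unlisted pair keeps its strict order throughout the cube, because

$$
|X_{ij}'(\theta-\vartheta)|\le\varepsilon_J\max_k\|X_k\|_1 .
$$

The weights are nonnegative, so breaking ties by a small move into the interior of the cube cannot lower $S$. The maximum over the cube is therefore attained in a full-dimensional cell. The arrangement of the listed hyperplanes and the faces of the cube can be constructed within $O((h+1)^{d+1})$ operations (Edelsbrunner, O'Rourke and Seidel (1986)). It has $O((h+1)^d)$ cells, and the value on each is obtained from $S(\vartheta)$ in $O(h+1)$ operations. This work is $o(n)$ per cube. Some retained cube contains a global maximizer, so the output is exact.

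For $q=\ell$, Markov's inequality gives $\mathsf N\le\ell^{20d+1}L=(\log n)^{1+o(1)}$ with probability approaching one. □

### A.10 Proof of Theorem 4

The induction and the count in Section A.9 remain valid down to step size $\varepsilon_*$. For fixed $\beta$, each cube of that side contains at most $L^C$ lattice points. It therefore suffices to show that, with probability approaching one, the set of maximizers contains a ball of radius $n^{-2}L^{-C}$.

Take $\Delta=\varepsilon_*$. Observation $i$ is free for every choice of $\vartheta$ if

$$
H_i\,p(V_i|W_i)\le\inf_{|v-V_i|\le\Delta}p(v|W_i).
$$

Since $\int|\partial_vp|\,dv\le K$, this fails with probability at most $2K\Delta$. Because $n\Delta\to0$, all observations are free for all $\vartheta$ with probability approaching one.

Fix a cube $\vartheta$ of side $\Delta$. Let $\mathcal P$ be the set of pairs whose bins are within $L^3\Delta$ of each other. This set is determined by $\mathcal G$, and $|\mathcal P|\le L^C$ w.o.p. by Lemma 1(iv). Every other pair has $|I_i-I_j|\ge\Delta$ throughout the cube.

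A *system* is a nonempty set of at most $d+1$ ordered pairs from $\mathcal P$ that involves only free observations. Its *margin* is

$$
\mu=\max_{\theta\text{ in the cube}}\ \min_{(i,j)\text{ in the system}}\big(I_i(\theta)-I_j(\theta)\big).
$$

We claim that $P(0<\mu\le\eta\mid\mathcal G)\le C\eta/\Delta$ for $0<\eta\le\Delta$. If the system contains a directed cycle, then $\mu\le0$. Otherwise, assign integers $k_i\in\{1,\dots,2d+2\}$ to its observations so that $k_i>k_j$ for each of its pairs $(i,j)$. Replacing $V_i$ by $V_i-\eta k_i$ lowers the margin by at least $\eta$. The $V_i$ are independent and uniform on intervals of length $\Delta$, so this shift changes their joint distribution by at most $C\eta/\Delta$ in total variation. Hence

$$
P(\mu\le\eta\mid\mathcal G)\le P(\mu\le0\mid\mathcal G)+C\eta/\Delta ,
$$

which proves the claim.

Let $B_\vartheta$ be the event that some system has margin in $(0,\eta]$. There are w.o.p. at most $L^C$ systems. By Lemma 5, the probability that $B_\vartheta$ occurs for a cube containing a maximizer is at most $L^C\eta/\Delta+O(n^{-\infty})$. This tends to zero for $\eta=\Delta L^{-C-1}$.

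Outside the exceptional events, choose a maximizer at which no two indices are tied, and a cube containing it. Orient each pair in $\mathcal P$ according to the order at this maximizer. Every system with this orientation has positive margin, and hence margin above $\eta$. Thus any $d+1$ of the convex sets

$$
\{\theta\text{ in the cube}:I_i(\theta)-I_j(\theta)\ge\eta\},\qquad (i,j)\in\mathcal P,
$$

have a common point. By Helly's theorem, all of them have a common point $\theta_1$.

At $\theta_1$ the indices are in the maximizing order, with all gaps at least $\eta$. This order persists on the ball of radius $\eta/(3L^2)$ around $\theta_1$, which lies in $\Theta$ by Lemma 1. For $\beta$ large enough, the ball contains a lattice point. That point is a maximizer, so it lies in a retained cube and is evaluated. □
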